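\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The time window of the maximum principle]{The time window of the Pontryagin maximum principle under state-action-frequency constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

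\begin{document}

\begin{abstract}
We study continuous time optimal control problems with pointwise constraints on the states and the actions, in which the Fourier transform of each control channel must vanish on an arbitrary prescribed set of real frequencies. These sets determine a centred subinterval of the horizon, the \emph{window}. On the window an optimal control maximizes the Hamiltonian; near every instant outside the window, maximization fails for some indefinite linear quadratic problem. The positive statement assumes a compact action set whose convex hull has the origin in its interior, and which is convex unless the window is the whole horizon. It also assumes that the optimal control can be approximated by Riemann integrable ones obeying the frequency constraints, which is automatic for all but countably many horizons. We express the length of the window through an obstacle problem for the half-Laplacian. The window fills every horizon if and only if the forbidden frequencies have Beurling--Malliavin density zero. For frequencies clustered like the spectrum of the two-sphere, a horizon of length $T\ge2\pi$ has a window of length $\sqrt{T^2-4\pi^2}$.
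\end{abstract}

\maketitle

\section{Introduction}

A manoeuvre leaves an undamped flexible structure at rest when the Fourier transform of the applied force vanishes at the natural frequencies of the structure. This is the basis of input shaping \cite{SS90}, and spectral restrictions also arise in the design of laser pulses \cite{RPK13}. Beams, plates and shells have infinitely many natural frequencies. These are seldom harmonics of the duration of the manoeuvre, and they may come in tight clusters. One would like to know what remains of optimal control theory when all of them have to be avoided.

This article treats nonlinear continuous time systems under
\begin{enumerate}[label=(\Roman*), leftmargin=*, widest=III]
\item constraints on the states, at each instant and at the end points,
\item constraints on the control actions at each instant, and
\item\label{c:freq} the vanishing of the Fourier transform of each control channel on an arbitrary set of real frequencies, its \emph{stop set}.
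\end{enumerate}

Paruchuri and Chatterjee \cite{PC17} introduced this combination of constraints in discrete time and proved a Pontryagin maximum principle (PMP) for it; extensions to matrix Lie groups and to nonsmooth systems appear in \cite{KPPCB18,KPCB19}. They point out that their general result gives a variational inequality and not a true maximization of the Hamiltonian, and that uncertainty principles may put action and frequency constraints in conflict. In continuous time, true maximization is the heart of the PMP. For finite stop sets it follows from the classical theory \cite{Vin00} by adjoining auxiliary states, as in the second proof in \cite{PC17}. For infinite stop sets that device produces an infinite dimensional system with a point target, for which the standard maximum principles need a finite codimensionality hypothesis \cite{LY95,LLZ18}. The uncertainty principle now becomes the main obstacle: a needle variation lives on a short interval, and there may be no nonzero signal on a short interval that satisfies \ref{c:freq}.

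We determine, for all stop sets, at which instants Hamiltonian maximization survives. The stop sets and the horizon define a centred subinterval of the horizon, the \emph{window}, with the following properties.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item The Hamiltonian is maximized on the window, and a variational inequality holds elsewhere (Theorem \ref{th:pmp}). Here the action set is compact, its convex hull has $0$ in its interior, and it is convex unless the window is the whole horizon. The optimal control is assumed \emph{tame}; this covers piecewise continuous controls on every horizon, and all measurable controls on all but countably many horizons.
\item Near each instant outside the window, maximization fails for some indefinite linear quadratic problem (Theorem \ref{th:lq}).
\item The length of the window is given by an obstacle problem on the frequency axis (Theorem \ref{th:length}).
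\item The window fills every horizon exactly when the stop sets have Beurling--Malliavin density zero (Corollary \ref{co:bm}).
\item Intermediate windows occur. For frequencies clustered like the spectrum of the two-sphere, a horizon of length $T\ge2\pi$ has a window of length $\sqrt{T^2-4\pi^2}$ (Corollary \ref{co:sphere}).
\end{itemize}
The last phenomenon cannot be seen with stop sets made of harmonics of the horizon, the direct analogue of the setting of \cite{PC17}; see Remark \ref{rm:harmonic}.

We replace needle variations by high frequency wave packets, and several ingredients come from earlier work. The packets are obtained by dividing out zeros of entire functions, as in de Branges' theory \cite{dB68}. The completeness step is a variant of a known one (compare \cite[Corollary 3.3]{ABB13}), and the use of limits of reproducing kernels recalls \cite{Lub08}. The iteration $\alpha\mapsto\alpha+\alpha(1-\alpha)\cos Nt$ was used by Nazarov and Olevskii \cite{NO17}, and then by Kislyakov and Perstneva \cite{KP20}, to construct indicator functions with thin spectra. We combine it with the Baire category method \cite{Cel80} and with relaxed controls \cite{War72}. Measures as multipliers are familiar from \cite{Roc71}. The link between extremal subharmonic functions and functions of exponential type is due to Koosis \cite{Koo83}, and weighted $L^2$ estimates serve a similar purpose in \cite{Coh23}.

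The problem is formulated in \S\ref{s:setup}. The main results and their special cases are in \S\ref{s:main}, and linear quadratic problems are treated in \S\ref{s:lq}. Appendices \ref{a:entire} and \ref{a:mix} develop the tools, and Appendices \ref{a:main}--\ref{a:lq} contain the proofs.

\subsection*{Notation}
The horizon is $I=[-\tau,\tau]$, of length $T=2\tau$; a shift of time does not affect \ref{c:freq}. Functions on $I$ are extended by zero, and $\hat\phi(z)=\int\phi(t)\ee^{-\ii zt}\,dt$. We write $\co$ for the convex hull, $\delta_v$ for a Dirac mass, and $a_+=\max(a,0)$. Inequalities between vectors are componentwise. The space $C_0(-\sigma,\sigma)$ consists of the continuous functions that vanish for $|t|\ge\sigma$.

\section{Problem Setup}\label{s:setup}

Consider a control system with states $x(t)\in\R^d$ and actions $u(t)\in\R^m$. The $k$-th channel has a stop set $\Lambda_k\subset\R$. Since controls are real, we take $\Lambda_k=-\Lambda_k$. We assume that $\Lambda=\bigcup_k\Lambda_k$ is non-empty, and put
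\[
X=\{u\in L^2(I;\R^m)\mid \hat u_k=0\text{ on }\Lambda_k\text{ for }k=1,\dots,m\}.
\]
Our optimal control problem is
\begin{equation}\label{e:ocp}
\begin{aligned}
&\text{minimize}&&\int_I c(t,x(t),u(t))\,dt\\
&\text{subject to}&&
\begin{cases}
\dot x(t)=f(t,x(t),u(t))\text{ and }u(t)\in U\quad\text{for a.e. }t\in I,\\
g(t,x(t))\le0\quad\text{for all }t\in I,\\
E(x(-\tau),x(\tau))=0,\\
u\in X,
\end{cases}
\end{aligned}
\end{equation}
with the following data:
\begin{enumerate}[label=(\ref{e:ocp}-\alph*), leftmargin=*]
\item $f$ and $c$ are continuous on $I\times\R^d\times\R^m$, and so are their derivatives in $(x,u)$;
\item $g:I\times\R^d\to\R^r$ and $\partial_xg$ are continuous, and $E:\R^d\times\R^d\to\R^q$ is continuously differentiable (either constraint may be absent);
\item $U\subset\R^m$ is compact, and $0$ is an interior point of $K=\co U$.
\end{enumerate}
A feasible pair $(x^*,u^*)$ is an \emph{optimal state-action trajectory} if, for some $\eps_0>0$, no feasible pair with $\|x-x^*\|_\infty+\|u-u^*\|_1<\eps_0$ has a lower cost.

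Three definitions enter our statements. For $\xi\in\R$ let
\begin{equation}\label{e:kappa}
\kappa_k(\xi)=\max\bigl\{|\hat\phi(\xi)|^2\bigm|\phi\in L^2(I;\C),\ \|\phi\|_2\le1,\ \hat\phi=0\text{ on }\Lambda_k\bigr\}\in[0,T].
\end{equation}
This is the squared distance in $L^2(I)$ from $\ee^{\ii\xi t}$ to the span of $\{\ee^{\ii\lambda t}\mid\lambda\in\Lambda_k\}$.

\begin{definition}
The \emph{window} is $J=[-w,w]\subset I$, where
\[
2w=\limsup_{\dist(\xi,\Lambda)\to\infty}\ \min_k\kappa_k(\xi),
\]
and $w=0$ if $\dist(\cdot,\Lambda)$ is bounded. It depends only on the stop sets and the horizon.
\end{definition}

\begin{definition}
A control is \emph{tame} if it is an $L^1$ limit of Riemann integrable functions $I\to K$ that belong to $X$.
\end{definition}

Feasible piecewise continuous controls are tame, and so are those whose discontinuities form any null set. For most horizons tameness is no restriction at all, as we show in Appendix \ref{a:mix}:

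\begin{proposition}\label{p:tame}
Fix $U$ and the stop sets. For all $\tau$ outside a countable set, and also whenever $\Lambda\subset(\pi/\tau)\Z$, every $K$-valued element of $X$ is tame.
\end{proposition}

\begin{definition}\label{d:mult}
A function $\psi\in L^1(I;\R^m)$ is a \emph{frequency multiplier} at $u^*$ if
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item it is the density of the absolutely continuous part of an $\R^m$-valued measure $\Psi$ on $I$ whose $k$-th component lies in the weak-$*$ closed span of $\{\cos\lambda t,\sin\lambda t\mid\lambda\in\Lambda_k\}$, and
\item $\int_I\ip{\psi}{u-u^*}\,dt\le0$ for every tame $u$.
\end{enumerate}
\end{definition}

For finite stop sets, (a) says that $\psi_k$ is a trigonometric polynomial with frequencies in $\Lambda_k$, and (b) is automatic. This is the continuous time form of the frequency term in the Hamiltonian of \cite{PC17}.

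\section{Main Results}\label{s:main}

\begin{theorem}[PMP on the window]\label{th:pmp}
Suppose that $U$ is convex or that $J=I$. Let $(x^*,u^*)$ be an optimal state-action trajectory for \eqref{e:ocp} with $u^*$ tame. Define the Hamiltonian
\[
H^{\eta}(t,x,p,\psi,v)=\ip{p}{f(t,x,v)}-\eta\,c(t,x,v)-\ip{\psi}{v}.
\]
Then there exist
\begin{itemize}[label=$\circ$, leftmargin=*]
\item a function $p:I\to\R^d$ of bounded variation,
\item a pair $(\eta^C,\eta^E)\in\R\times\R^q$ and finite measures $\mu=(\mu_1,\dots,\mu_r)$ on $I$, and
\item a frequency multiplier $\psi$ at $u^*$,
\end{itemize}
such that, with $H[t,v]=H^{\eta^C}(t,x^*(t),p(t),\psi(t),v)$ and with the derivatives of $g$ and $E$ evaluated along $x^*$, the following hold:
\begin{enumerate}[label=\textup{(PMP-\roman*)}, leftmargin=*, widest=iii]
\item\label{p:1} non-negativity: $\eta^C\ge0$, $\mu_i\ge0$, and $\mu_i$ is carried by $\{t\mid g_i(t,x^*(t))=0\}$;
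\item\label{p:2} non-triviality: $(\eta^C,\eta^E,\mu)\neq0$;
\item\label{p:3} adjoint dynamics:
\[
p(t)=-\partial_2E^\top\eta^E+\int_t^\tau\partial_xH[s,u^*(s)]\,ds-\int_{[t,\tau]}\partial_xg^\top d\mu\quad\text{for }t\in I;
\]
\item\label{p:4} transversality: $p(-\tau)=\partial_1E^\top\eta^E$;
\item\label{p:5} Hamiltonian maximization on the window:
\[
H[t,u^*(t)]=\max_{v\in U}H[t,v]\quad\text{for a.e. }t\in J;
\]
\item\label{p:6} variational inequality outside the window:
\[
\ip{\partial_vH[t,u^*(t)]}{v-u^*(t)}\le0\quad\text{for all }v\in U,\text{ for a.e. }t\in I\setminus J.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The multiplier $\psi$ does not occur in \ref{p:2}, so the conditions cannot be met by means of $\psi$ alone. No separation or controllability hypothesis is placed on the stop sets. When $J=I$, finite action sets such as $\{-1,1\}^m$ are allowed.
\end{remark}

\begin{remark}\label{rm:sing}
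The singular part of $\Psi$ reflects saturation. If $u^*$ is Riemann integrable, then $\Psi$ can be chosen so that, on each open interval where $u^*$ is continuous, its singular part is carried by $\{t\mid u^*(t)\in\partial K\}$. This is shown at the end of \S\ref{a:pmp}.
\end{remark}

\begin{remark}
We make no claim for nonconvex $U$ when $J\neq I$. We do not know whether tameness can be dropped at the exceptional horizons of Proposition \ref{p:tame}.
\end{remark}

The second main result computes the window from the positions of the forbidden frequencies. Let $|D|=(-d^2/ds^2)^{1/2}$. A measurable $h:\R\to[0,\infty]$ with $\int h(s)(1+s^2)^{-1}ds<\infty$ is a \emph{barrier} for $\Lambda_k$ if
\begin{equation}\label{e:barrier}
\tau+|D|h\ \ge\ \pi\sum_{\lambda\in\Lambda_k}\delta_\lambda\qquad\text{in the sense of distributions.}
\end{equation}
Thus a barrier spreads the masses $\pi\delta_\lambda$ along the frequency axis until their density is at most $\tau$.

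\begin{theorem}[Length of the window]\label{th:length}
For all stop sets and all $\tau>0$ we have $w=(\tau-a)_+$, where
\[
a=\liminf_{\dist(\xi,\Lambda)\to\infty}\ \max_k\ \inf\Bigl\{\frac1\pi\int_\R\frac{h(s)\,ds}{1+(s-\xi)^2}\Bigm| h\text{ is a barrier for }\Lambda_k\Bigr\}.
\]
Here $a=\infty$ if $\dist(\cdot,\Lambda)$ is bounded or if some $\Lambda_k$ has no barrier.
\end{theorem}

Both theorems are proved in Appendix \ref{a:main}. We turn to special cases. By the theorem of Beurling and Malliavin \cite{BM67}, the supremum of the $\sigma$ for which $\{\ee^{\ii\lambda t}\mid\lambda\in\Lambda_k\}$ is complete in $L^2(-\sigma,\sigma)$ is $\pi$ times the Beurling--Malliavin density of $\Lambda_k$. That density is zero, for instance, if $\sum_{\lambda\in\Lambda_k}(1+|\lambda|)^{-1}<\infty$, as for an Euler--Bernoulli beam.

\begin{corollary}[PMP on every horizon]\label{co:bm}
For given stop sets the following are equivalent:
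\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item every $\Lambda_k$ has Beurling--Malliavin density zero;
\item $J=I$ for every $\tau>0$;
\item for every $\tau>0$ and every problem \eqref{e:ocp}, each optimal trajectory with a tame control has multipliers that satisfy \ref{p:1}--\ref{p:4} and Hamiltonian maximization a.e.\ on $I$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Clustered frequencies]\label{co:sphere}
For $n\ge1$ let $C_n$ consist of $2n+1$ distinct real numbers, with $\max_{\lambda\in C_n}|\lambda-n(n+1)|=o(n)$. Let every channel have the stop set $\bigcup_n(C_n\cup-C_n)$. Then the window has length
\[
2w=\sqrt{(T^2-4\pi^2)_+}\,.
\]
\end{corollary}

The eigenvalues of $-\Delta+V$ on the unit two-sphere cluster in this way whenever $V$ is bounded and the eigenvalues are simple. For such stop sets and $T>2\pi$, Theorem \ref{th:pmp} gives maximization in the middle of the horizon. By Theorem \ref{th:lq} below it can fail near the two ends, however long the horizon is.

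\begin{remark}\label{rm:harmonic}
If $\Lambda\subset(\pi/\tau)\Z$, orthogonality gives $\kappa_k=T$ at every permitted harmonic. So $w=\tau$ or $w=0$, according as $\dist(\cdot,\Lambda)$ is unbounded or bounded.
\end{remark}

The last corollary shows that Definition \ref{d:mult} loses no information in the classical situation where the PMP is sufficient.

\begin{corollary}[Systems linear in the state]\label{co:lin}
Let $J=I$, $f=A(t)x+f_0(t,u)$ and $c=c_1(t,x)+c_0(t,u)$, with $c_1$ and $g$ convex in $x$ and $E$ affine. A feasible pair that satisfies the conclusions of Theorem \ref{th:pmp} with $\eta^C=1$ costs no more than any feasible pair with a tame control.
\end{corollary}

\section{Linear quadratic optimal control problems}\label{s:lq}

The window in Theorem \ref{th:pmp} cannot be enlarged, for any stop sets and any horizon. For $t_0\in I$ put
\[
Q(u)=\int_I\Bigl((t-t_0)^2|u|^2+\sum_{k=2}^m(u_k-u_1)^2\Bigr)dt,
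\]
and consider
\begin{equation}\label{e:lq}
\begin{aligned}
&\text{minimize}&&Q(u)-\eps^2\|u\|_2^2\\
&\text{subject to}&&\dot x=u,\quad x(-\tau)=0,\quad u(t)\in[-1,1]^m,\quad u\in X.
\end{aligned}
\end{equation}

\begin{theorem}[Failure outside the window]\label{th:lq}
If $t_0\in I\setminus J$, there is $\eps>0$ such that
\begin{equation}\label{e:unc}
Q(u)\ge2\eps^2\|u\|_2^2\quad\text{for all }u\in X.
\end{equation}
For this $\eps$ the unique global solution of \eqref{e:lq} is $u^*=0$. For all multipliers satisfying \ref{p:1}--\ref{p:4}, and for any function $\psi$ whatsoever, $u^*(t)$ fails to maximize $H[t,\cdot]$ at every $t\in I$ with $|t-t_0|<\eps$.
\end{theorem}

For $m=1$, \eqref{e:unc} is an uncertainty inequality: signals in $X$ cannot concentrate at $t_0$. Theorems \ref{th:pmp} and \ref{th:lq} together say that, under the hypotheses of the former, such an inequality is the only obstruction to Hamiltonian maximization.

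\appendix

\section{Entire Functions and Wave Packets}\label{a:entire}

``Type'' means exponential type. For $y\ne0$ let
\[
Ph(x+\ii y)=\frac1\pi\int_\R\frac{|y|\,h(s)\,ds}{(x-s)^2+y^2}.
\]
Besides the Paley--Wiener theorem and Bernstein's inequality we use the following facts. The first four are classical \cite{Boa54}, and the fifth is the one dimensional case of the Ohsawa--Takegoshi theorem \cite{OT87}.
\begin{enumerate}[label=(E\arabic*), leftmargin=*]
\item\label{E:pl} If $F$ has type at most $\sigma$ and $|F(x)|\le|x+\ii Y|^2$ on $\R$, where $Y>0$, then $|F(x+\ii y)|\le|x+\ii(Y+|y|)|^2\ee^{\sigma|y|}$.
\item\label{E:ray} If the support of a finite measure $\mu\ne0$ has convex hull $[a,b]$, then for a.e.\ $\theta\in(0,\pi)$, as $R\to\infty$,
\[
R^{-1}\log|\hat\mu(R\ee^{\ii\theta})|\to b\sin\theta,\qquad R^{-1}\log|\hat\mu(R\ee^{-\ii\theta})|\to-a\sin\theta.
\]
\item\label{E:quot} An entire quotient of functions of finite type has finite type. A function of finite type is constant if it is bounded on rays that cut $\C$ into finitely many sectors of opening less than $\pi$.
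\item\label{E:poi} If $F\not\equiv0$ has type at most $\tau$ and $|F|\le1$ on $\R$, then $h=-\log|F|$ is integrable against $(1+s^2)^{-1}ds$, and $\log|F|\le\tau|y|-Ph$ off $\R$.
\item\label{E:ot} If $v$ is subharmonic on $\C$ and $v(z_0)\ge A\in\R$, there is an entire $F$ with $F(z_0)=\ee^A$ and $\int_\C|F|^2\ee^{-2v}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C_0$, an absolute constant.
\end{enumerate}

The next lemma turns very weak information about a gap of the stop set into uniform approximation of arbitrary envelopes.

\begin{lemma}\label{l:div}
Let $\dist(N_j,\Lambda)\to\infty$ and fix $k$. Let $F_j$ be entire of type at most $\tau$, vanish on $\Lambda_k-N_j$, and satisfy $|F_j(x)|\le C(1+x^2)$ on $\R$. Suppose that $F_j\to F$ locally uniformly and that $F$ has type $\sigma>0$. Then every $\chi\in C_0(-\sigma,\sigma)$ is the uniform limit of functions $\chi_j\in C(I;\C)$ with $\hat\chi_j=0$ on $\Lambda_k-N_j$. Moreover, $\liminf_j\kappa_k(N_j)\ge2\sigma$.
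\end{lemma}

\begin{proof}
The uniform limits of such sequences $(\chi_j)$ form a closed subspace $\mathcal L$ of $C(I;\C)$. The functions $\overline{F_j(\bar z)}$ also satisfy the hypotheses. Taking half the sum, or the difference divided by $2\ii$, we may assume that $F$ is real on $\R$ and still has type $\sigma$. Then $F$ has infinitely many zeros. Otherwise it would be a polynomial times $\ee^{cz}$ with $c$ real, and the bound on $\R$ would force $c=0$.

Let $G$ be $F$ divided by four of its linear factors. By Hurwitz's theorem $F_j$ has four zeros converging to the chosen ones. For large $j$ they lie outside $\Lambda_k-N_j$, because that set recedes to infinity. Dividing them out gives functions $G_j\to G$ that vanish on $\Lambda_k-N_j$ and satisfy $|G_j(x)|\le C'/(1+x^2)$; near the removed zeros this follows from the maximum principle. Hence $G_j\to G$ in $L^1(\R)$, and the inverse Fourier transforms, which are supported in $I$, converge uniformly. So $G=\hat\phi$ with $\phi\in\mathcal L$. Since $|F(\bar z)|=|F(z)|$, the support of $\phi$ has convex hull $[-\sigma,\sigma]$ by \ref{E:ray}. The same argument shows that the inverse transform $\phi_{\zeta,l}$ of $G(z)/(z-\zeta)^l$ lies in $\mathcal L\cap C_0(-\sigma,\sigma)$ whenever $\zeta$ is a zero of $G$ of order at least $l\ge1$.

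It suffices to show that a finite measure $\mu$ on $(-\sigma,\sigma)$ annihilating all the $\phi_{\zeta,l}$ is zero. For $|t|\le\sigma$ put
\[
R_z(t)=\int_{-\sigma}^t\ee^{\ii z(t-s)}\phi(s)\,ds,\qquad M(z)=\int R_z\,d\mu .
\]
Integration by parts over $[-\sigma,\sigma]$ gives
\[
\hat R_z(\xi)=\frac{G(\xi)-\ee^{\ii(z-\xi)\sigma}G(z)}{\ii(\xi-z)}.
\]
Thus $\partial_z^{l-1}R_z$ at $z=\zeta$ is a multiple of $\phi_{\zeta,l}$, and $M/G$ is entire. Let $\Phi_+(z)$ and $\Phi_-(z)$ be the integrals of $\ee^{\ii zt}d\mu(t)$ over $[0,\sigma)$ and $(-\sigma,0)$. In the upper half-plane $M$ and $\Phi_+$ are bounded. In the lower half-plane
\[
M-G\,(\Phi_++\Phi_-)=-\int\!\!\int_t^\sigma\ee^{\ii z(t-s)}\phi(s)\,ds\,d\mu(t)
\]
is bounded, and $\Phi_-\to0$ along rays. By \ref{E:ray}, $|G|=\ee^{(\sigma+o(1))|y|}$ along almost every ray. So $M/G-\Phi_+$ is bounded on almost every upper ray and tends to $0$ on almost every lower ray. By \ref{E:quot} it vanishes identically. Therefore $\Phi_+=O(1/|G|)$ in the upper half-plane and $\Phi_-=O(1/|G|)$ in the lower one. By \ref{E:ray}, a nonzero restriction of $\mu$ to $[0,\sigma)$ or to $(-\sigma,0)$ would give a strictly slower exponential rate of decay. Hence $\mu=0$.

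Finally, testing \eqref{e:kappa} with $\chi_j\ee^{\ii N_jt}$ gives $\liminf\kappa_k(N_j)\ge|\int\chi|^2/\|\chi\|_2^2$, and the supremum of the right side over $\chi$ is $2\sigma$.
\end{proof}

\begin{proposition}[Wave packets]\label{p:packet}
If $w>0$, there is a sequence with $\dist(N_j,\Lambda)\to\infty$ for which the conclusion of Lemma \ref{l:div} holds with $\sigma=w$ for every $k$. In particular $|N_j|\to\infty$, and for every $\R^m$-valued $\chi\in C_0(-w,w)$ there are continuous $\phi_j\in X$ with $\|\phi_j-\chi\cos N_jt\|_\infty\to0$.
\end{proposition}

\begin{proof}
Take $N_j$ realizing the upper limit that defines $w$. Choose $e_{jk}$ in the unit ball of $L^2(I)$ with $\hat e_{jk}=0$ on $\Lambda_k-N_j$ and $|\hat e_{jk}(0)|^2=\kappa_k(N_j)$. Along a subsequence $e_{jk}\to e_k$ weakly for each $k$. The transforms are bounded by $\sqrt T$ on $\R$ and converge locally uniformly. If $\hat e_k$ has type $\sigma_k$, then $e_k$ is supported in $[-\sigma_k,\sigma_k]$, so $2w\le|\hat e_k(0)|^2\le2\sigma_k$. Lemma \ref{l:div} now applies. For the last assertion take $\re(\chi_j\ee^{\ii N_jt})$ in each channel and use $\Lambda_k=-\Lambda_k$.
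\end{proof}

\section{Facts about Mixtures}\label{a:mix}

A \emph{mixture} is a measurable family $\nu=(\nu_t)_{t\in I}$ of probability measures on $U$; its barycentre is $\bar\nu(t)\in K$. It is \emph{simple} if $\nu_t=\sum_{i=1}^n\alpha_i(t)\delta_{v_i}$ with fixed $v_i\in U$ and Riemann integrable weights. Let $\mathcal S$ be the convex set of simple mixtures with $\bar\nu\in X$.

A mixture acts as a relaxed control on the window and as an ordinary control elsewhere:
\[
f[\nu](t,x)=\int f(t,x,v)\,d\nu_t(v)\quad(t\in J),\qquad f[\nu](t,x)=f(t,x,\bar\nu(t))\quad(t\notin J),
\]
and likewise for other integrands. We write $\nu^n\to\nu$ if $\bar\nu^n\to\bar\nu$ in $L^1(I\setminus J)$ and $\int_J\!\int\varphi\,d\nu^n_t\,dt\to\int_J\!\int\varphi\,d\nu_t\,dt$ for every bounded $\varphi(t,v)$ that is measurable in $t$ and continuous in $v$.

Suppose that $f$ has compact support in $x$. Then the solution of $\dot x=f[\nu](t,x)$ depends continuously, in the uniform norm, on the initial state and on $\nu$. Indeed, the functions $\int_{-\tau}^t(f[\nu^n]-f[\nu])(s,x(s))\,ds$ are equi-Lipschitz and tend to $0$, and Gronwall's inequality applies. The cost is then continuous as well.

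Since $0$ is interior to $K$, there are a finite set $U_1\subset U$, a number $\varrho>0$, and an affine map $\gamma$ from the ball $|y|\le\varrho$ to probability measures on $U_1$ such that $\gamma(y)$ has barycentre $y$. This lets us absorb small errors. If $0<\delta<1$ and a probability measure $\pi_0$ has barycentre $y-e$ with $|e|\le\delta\varrho$, then
\begin{equation}\label{e:corr}
(1-\delta)\pi_0+\delta\,\gamma\bigl((1-\delta)e/\delta\bigr)\quad\text{has barycentre }(1-\delta)y.
\end{equation}

\begin{lemma}\label{l:simple}
If $u:I\to K$ is Riemann integrable and lies in $X$, then $(1-\delta)u$ is the barycentre of an element of $\mathcal S$ for each $\delta\in(0,1)$. If $u^*$ is tame and $U$-valued, there are $\nu^n\in\mathcal S$ with $\int_I\!\int|v-u^*(t)|\,d\nu_t^n(v)\,dt\to0$.
\end{lemma}

\begin{proof}
Cover $U$ by finitely many open balls of radius $\delta\varrho$ centred in $U$. Cover the rest of $K$ by finitely many balls of no larger radius, centred in $K$ and disjoint from $U$. Represent each centre as the barycentre of a finitely supported measure on $U$, using a Dirac mass for centres in $U$. Combine these measures by a partition of unity and apply \eqref{e:corr}. The result is a continuous map $\pi_\delta$ from $K$ to probability measures on a finite subset of $U$, such that $\pi_\delta(y)$ has barycentre $(1-\delta)y$, and $\int|v-y|\,d\pi_\delta(y)(v)\le(\varrho+\operatorname{diam}U)\delta$ for $y\in U$. The mixture $\pi_\delta(u(t))$ proves the first claim. For the second, let $u\to u^*$ in $L^1$ and then $\delta\to0$.
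\end{proof}

Now fix points $v_1,\dots,v_n\in U$ that include $U_1$. Let $\Sigma$ be the standard simplex, with vertices $\mathbf e_i$, and let $B\alpha=\sum\alpha_iv_i$. Identify mixtures on these points with measurable maps $\alpha:I\to\Sigma$. They form a complete metric space $\mathcal M$ under
\[
\|\alpha-\alpha'\|_{L^2(I\setminus J)}+\sum_l2^{-l}|\ip{\alpha-\alpha'}{\omega_l}_{L^2(J)}|,
\]
where $(\omega_l)$ is an orthonormal basis of $L^2(J;\R^n)$. Convergence in $\mathcal M$ implies convergence of mixtures.

Let $\Delta$ be a compact metric space. Let $\mathcal A_0$ consist of the families $(\alpha^\beta)_{\beta\in\Delta}$ in $\mathcal M\cap\mathcal S$ that depend continuously on $\beta$ in the supremum norm, and let $\mathcal A$ be the closure of $\mathcal A_0$ in $C(\Delta;\mathcal M)$. As $X$ is weakly closed, $B\alpha^\beta\in X$ for all $\alpha\in\mathcal A$.

\begin{proposition}[Exact chattering]\label{p:chatter}
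For a dense set of $\alpha\in\mathcal A$ the following holds: for every $\beta\in\Delta$, the point $\alpha^\beta(t)$ is a vertex of $\Sigma$ for a.e.\ $t\in J$.
\end{proposition}

\begin{proof}
Assume $w>0$, fix $i$, and put
\[
V(\alpha^\beta)=\int_J\alpha_i^\beta(1-\alpha_i^\beta)\,dt,\qquad\mathcal V(\alpha)=\sup_\beta V(\alpha^\beta).
\]
The functional $V$ is concave and $L^2$ continuous, hence upper semicontinuous on $\mathcal M$. Since $\Delta$ is compact, $\mathcal V$ is upper semicontinuous on $\mathcal A$. By Baire's theorem it suffices to show that the open sets $\{\mathcal V<\eps\}$ are dense. So let $\mathcal O\subset\mathcal A$ be open and non-empty, and let $s=\inf_{\mathcal O\cap\mathcal A_0}\mathcal V$. We show that $s=0$.

Take $\alpha\in\mathcal O\cap\mathcal A_0$ and $\delta\in(0,1)$, and put $b^\beta=\alpha_i^\beta(\mathbf e_i-\alpha^\beta)$. Both $\alpha^\beta+b^\beta$ and $\alpha^\beta-b^\beta$ take values in $\Sigma$. Choose a finite partition of unity $(\zeta_l)$ on $\Delta$ and points $\beta_l$ such that
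\[
\Bigl\|Bb^\beta-\sum_l\zeta_l(\beta)Bb^{\beta_l}\Bigr\|_\infty\le\delta\varrho/3\quad\text{for all }\beta.
\]
By Riemann integrability, there are finitely many disjoint open subintervals of $J$, covering all but measure $\delta/2$, on each of which every $Bb^{\beta_l}$ oscillates by at most $\delta\varrho/3$. Take a continuous $\theta:I\to[0,1]$ supported in these intervals and equal to $1$ on all of $J$ but measure $\delta$. Then $\theta Bb^{\beta_l}$ is within $\delta\varrho/3$ of a function in $C_0(-w,w)$, namely $\theta$ times a step function. Apply Proposition \ref{p:packet} to these functions and combine the results with the weights $\zeta_l$. For large $j$ we obtain continuous $\phi_j^\beta\in X$, depending continuously on $\beta$, such that
\[
e_j^\beta=\phi_j^\beta-\theta\cos(N_jt)\,Bb^\beta\quad\text{satisfies}\quad\|e_j^\beta\|_\infty\le\delta\varrho.
\]
Define
\[
\tilde\alpha^\beta=(1-\delta)\bigl(\alpha^\beta+\theta\cos(N_jt)\,b^\beta\bigr)+\delta\,\gamma\bigl((1-\delta)e_j^\beta/\delta\bigr).
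\]
By \eqref{e:corr}, $B\tilde\alpha^\beta=(1-\delta)(B\alpha^\beta+\phi_j^\beta)\in X$, so $\tilde\alpha\in\mathcal A_0$.

The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. Hence $\tilde\alpha\in\mathcal O$ for small $\delta$ and large $j$. For the same reason, uniformly in $\beta$ as $j\to\infty$,
\begin{align*}
V(\tilde\alpha^\beta)&=V(\alpha^\beta)-\frac12\int_J(\theta b_i^\beta)^2dt+O(\delta)+o(1)\\
&\le V(\alpha^\beta)-\frac{V(\alpha^\beta)^2}{4w}+O(\delta)+o(1).
\end{align*}
The last step uses $\int_Jb_i^\beta=V(\alpha^\beta)$ and the Cauchy--Schwarz inequality. The function $V-V^2/(4w)$ increases on $[0,2w]$, so $s\le\mathcal V(\alpha)-\mathcal V(\alpha)^2/(4w)$. Letting $\mathcal V(\alpha)\downarrow s$ gives $s=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tame}]
Let $A_\tau\subset L^1(\R;\R^m)$ be the set of $K$-valued functions supported in $[-\tau,\tau]$ that obey the frequency constraints. It increases with $\tau$. For $\phi$ in a countable dense subset of $L^1$, the monotone functions $\tau\mapsto\dist(\phi,A_\tau)$ are all continuous outside one countable set. At any other $\tau$, the union of the $A_{\tau'}$ with $\tau'<\tau$ is dense in $A_\tau$. Convolution with a narrow smooth probability density approximates elements of $A_{\tau'}$ by smooth elements of $A_\tau$. If $\Lambda\subset(\pi/\tau)\Z$, use Fej\'er means instead.
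\end{proof}

\section{Proofs of the Main Results}\label{a:main}

\subsection{Proof of Theorem \ref{th:pmp}}\label{a:pmp}
Only trajectories within $\eps_0$ of $x^*$ matter, so we may assume that $f$ has compact support in $x$. Let $\nu^n\in\mathcal S$ be given by Lemma \ref{l:simple}, and put $u_n=\bar\nu^n$. Then $\nu^n\to\delta_{u^*}$, and $u_n\to u^*$ in $L^1$.

\smallskip\noindent\emph{Step 1: variations.}
Derivatives are evaluated along $(x^*,u^*)$. Put
\[
Df(t,v)=\begin{cases}f(t,x^*(t),v)-f(t,x^*(t),u^*(t)),&t\in J,\\ \partial_uf\,(v-u^*(t)),&t\notin J,\end{cases}
\]
and $Df(t,\nu)=\int Df(t,v)\,d\nu_t(v)$. Define $Dc$ in the same way. For $z=(a,\nu)\in\R^d\times\mathcal S$ let $y$ solve $\dot y=\partial_xf\,y+Df(t,\nu)$, $y(-\tau)=a$, and set
\begin{gather*}
C'(z)=\int_I\bigl(\partial_xc\,y+Dc(t,\nu)\bigr)dt,\qquad E'(z)=\partial_1E\,a+\partial_2E\,y(\tau),\\
G'(z)(t)=g(t,x^*(t))+\partial_xg\,y(t).
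\end{gather*}
These maps are affine in $z$. By Gronwall's inequality, the initial state $x^*(-\tau)+\eps a$ and the mixture $(1-\eps)\delta_{u^*}+\eps\nu$ produce the trajectory $x^*+\eps y+o(\eps)$. Along it the cost changes by $\eps C'(z)+o(\eps)$, the map $E$ equals $\eps E'(z)+o(\eps)$, and $g$ equals $(1-\eps)g(t,x^*)+\eps G'(z)+o(\eps)$. The errors are uniform in $t$, $\nu$ and bounded $a$.

\smallskip\noindent\emph{Step 2: use of optimality.}
Let $\Omega$ be the convex set of $z$ such that $C'(z)<0$ and $G'(z)<0$ on $I$. We claim that $0$ is not an interior point of $E'(\Omega)$.

Otherwise there are a simplex $\Delta\subset\R^q$ containing a ball of radius $r_0>0$ about $0$, and an affine map $\Delta\ni\beta\mapsto(a^\beta,\nu^\beta)\in\Omega$ with $E'(a^\beta,\nu^\beta)=\beta$. Fix a small $\eps>0$. By Step 1, for every $\beta$ the initial state $x^*(-\tau)+\eps a^\beta$ and the mixture $\nu=(1-\eps)\delta_{u^*}+\eps\nu^\beta$ give a trajectory $x$ such that
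\begin{equation}\label{e:strict}
\begin{gathered}
\int_Ic[\nu](t,x)\,dt<\int_Ic(t,x^*,u^*)\,dt,\qquad\max_{i,t}g_i(t,x(t))<0,\\
\|x-x^*\|_\infty+\int_I|v-u^*(t)|[\nu]\,dt<\eps_0,\qquad|\eps^{-1}E(x(-\tau),x(\tau))-\beta|<r_0.
\end{gathered}
\end{equation}
The left sides are continuous and $\Delta$ is compact. So \eqref{e:strict} persists for all $\beta$ when $\delta_{u^*}$ is replaced by $\nu^n$ with $n$ large. The resulting family lies in $\mathcal A_0$ for a suitable finite subset of $U$. By Proposition \ref{p:chatter} we may replace it, keeping \eqref{e:strict}, by a continuous family $\alpha^\beta$ that is vertex-valued on $J$.

Each $\alpha^\beta$ acts as the ordinary control $B\alpha^\beta\in X$. This control takes values in $U$ on $J$ and in $K$ on $I\setminus J$, hence in $U$ almost everywhere by our hypothesis. The continuous map $\beta\mapsto\beta-\eps^{-1}E(x(-\tau),x(\tau))$ sends $\Delta$ into itself. At a fixed point, which exists by Brouwer's theorem, $E=0$. The corresponding pair is feasible, and \eqref{e:strict} contradicts optimality.

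\smallskip\noindent\emph{Step 3: separation and the adjoint.}
If $\Omega$ is empty, the convex range of $(C',G')$ misses the open negative cone of $\R\times C(I;\R^r)$. If not, Step 2 gives $\zeta\ne0$ with $\ip{\zeta}{E'}\ge0$ on $\Omega$, and the range of $(C',G',\ip{\zeta}{E'})$ misses the open negative cone of $\R\times C(I;\R^r)\times\R$. In both cases separation yields $(\eta^C,\eta^E,\mu)\neq0$ with $\eta^C\ge0$, $\mu\ge0$ and
\begin{equation}\label{e:sep}
\eta^CC'(z)+\int_I\ip{G'(z)}{d\mu}+\ip{\eta^E}{E'(z)}\ge0\quad\text{for all }z\in\R^d\times\mathcal S.
\end{equation}
Taking $z=(0,\nu^n)$ and $n\to\infty$ gives $\int\ip{g(t,x^*)}{d\mu}\ge0$. As $g(t,x^*)\le0$, this proves \ref{p:1} and \ref{p:2}.

Define $p$ by the linear equation \ref{p:3}, which does not involve $\psi$. Put
\[
W(t,v)=\ip{p(t)}{Df(t,v)}-\eta^CDc(t,v),\qquad\mathcal W(\nu)=\int_IW(t,\nu)\,dt,
\]
where $W(t,\nu)=\int W(t,v)\,d\nu_t(v)$. Note that $|W(t,v)|\le C|v-u^*(t)|$. Computing $\int\ip{p}{\dot y}\,dt$ by Fubini's theorem gives
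\begin{equation}\label{e:dual}
\eta^CC'(z)+\int_I\ip{\partial_xg\,y}{d\mu}+\ip{\eta^E}{E'(z)}=\ip{\partial_1E^\top\eta^E-p(-\tau)}{a}-\mathcal W(\nu).
\end{equation}
Since $a$ is arbitrary, \eqref{e:sep} gives \ref{p:4}, and $\mathcal W\le0$ on $\mathcal S$.

\smallskip\noindent\emph{Step 4: the frequency multiplier.}
Let $\mathcal B$ be the Banach space of Riemann integrable functions $I\to\R^m$ with the supremum norm. The convex set
\[
\{(\bar\nu,s)\mid\nu\text{ simple},\ s<\mathcal W(\nu)\}\subset\mathcal B\times\R
\]
misses the subspace $(X\cap\mathcal B)\times\{0\}$. Taking $\nu_t=\gamma(u(t))$ shows that it contains $\{\|u\|_\infty\le\varrho\}\times(-\infty,-C)$ for some $C$. So it can be separated from the subspace by a closed hyperplane, and that hyperplane is not vertical. We obtain $L\in\mathcal B^*$ such that
\begin{equation}\label{e:L}
L=0\text{ on }X\cap\mathcal B,\qquad\mathcal W(\nu)\le L(\bar\nu)\text{ for all simple }\nu.
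\end{equation}
Let the measure $\Psi$ represent $L$ on continuous functions, and let $\psi$ be the density of its absolutely continuous part. As $\Psi$ annihilates the continuous elements of $X$, the bipolar theorem gives Definition \ref{d:mult}(a).

For $b\in\mathcal B$ let $L_b$ be the measure $C(I)\ni\theta\mapsto L(\theta b)$. We claim that its absolutely continuous part has density $\ip{\psi}{b}$. Scalar Riemann integrable functions form a Banach lattice, so each component of $L$ is a difference of positive functionals. Hence there is a finite measure $\omega$ such that, for every open interval $O\subset I$ and $t\in O$,
\[
|L_b(O)-\ip{b(t)}{\Psi(O)}|\le\omega(O)\sup_O|b-b(t)|.
\]
For a.e.\ $t$, the function $b$ is continuous at $t$ and $\omega$ has a finite derivative there. Dividing by $|O|$ and shrinking $O$ to $t$ proves the claim.

\smallskip\noindent\emph{Step 5: localization.}
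Let $\nu$ be simple and $\theta:I\to[0,1]$ continuous. Apply \eqref{e:L} to $(1-\theta)\nu^n+\theta\nu$. Since $L(u_n)=0$,
\[
\int_I\theta\,\bigl(W(t,\nu)-W(t,\nu^n)\bigr)dt-L\bigl(\theta(\bar\nu-u_n)\bigr)\le\eps_n:=-\mathcal W(\nu^n),
\]
and $\eps_n\to0$. Thus the measure
\begin{equation}\label{e:meas}
\bigl(W(t,\nu)-W(t,\nu^n)\bigr)dt-L_{\bar\nu-u_n}
\end{equation}
has positive variation at most $\eps_n$. The same is then true of its absolutely continuous part and of its singular part.

Take $\nu=\delta_v$ with $v\in U$. The absolutely continuous part gives
\[
\int_I\bigl(W(t,v)-W(t,\nu^n)-\ip{\psi}{v-u_n}\bigr)_+dt\le\eps_n .
\]
In the limit $W(t,v)\le\ip{\psi(t)}{v-u^*(t)}$ a.e. Using a countable dense set of $v$ and continuity in $v$, we obtain \ref{p:5} and \ref{p:6}.

Take $\nu\in\mathcal S$. Then $L_{\bar\nu-u_n}$ has total mass $0$, so the singular part of \eqref{e:meas} has total mass $\int\ip{\psi}{\bar\nu-u_n}\,dt$. Hence $\int\ip{\psi}{\bar\nu-u^*}\,dt\le0$. Lemma \ref{l:simple} and dominated convergence now give Definition \ref{d:mult}(b). \qed

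\smallskip
For Remark \ref{rm:sing}, take $\nu^n=\pi_{1/n}(u^*)$, so that $u_n=(1-1/n)u^*$. On an open interval where $u^*$ is continuous, $L_{v-u_n}=\ip{v-u_n}{\Psi}$. The singular part of \eqref{e:meas} then gives $\ip{v-u^*}{\Psi_s}\ge0$ there for all $v\in U$, where $\Psi_s$ is the singular part of $\Psi$. So $-d\Psi_s/d|\Psi_s|$ is an outer normal to $K$ at $u^*(t)$ for $|\Psi_s|$-a.e.\ $t$ in the interval.

\subsection{Proof of Theorem \ref{th:length}}
Put $v_h=\tau|y|-Ph$. Its distributional Laplacian is $2(\tau+|D|h)\otimes\delta_0(y)$. So $h\ge0$ is a barrier for $\Lambda_k$ exactly when $v_h$ extends to a subharmonic function on $\C$ with
\begin{equation}\label{e:pole}
v_h(z)\le\log|z-\lambda|+O(1)\quad\text{near each }\lambda\in\Lambda_k.
\end{equation}
The integral in the theorem is $Ph(\xi+\ii)=\tau-v_h(\xi+\ii)$. Also $v_h\le\tau|y|$, and since $Ph(\xi+\ii Y)/Y$ decreases in $Y$,
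\begin{equation}\label{e:mono}
v_h(\xi+\ii Y)\ge Yv_h(\xi+\ii)\quad\text{for }Y\ge1.
\end{equation}

\emph{If $w>0$, then $a\le\tau-w$.} Let $0<\eps<w$, and let $\chi\ge0$ be continuous, supported in $(w-\eps,w)$, with integral $1$. Fix $k$, take $N_j$ and $\chi_j$ from Proposition \ref{p:packet}, and normalize so that $\|\chi_j\|_1=1$. Put $F(z)=\hat\chi_j(z-N_j)$ and $h=-\log|F|\ge0$ on $\R$.

The function $v_h$ is harmonic off $\R$ and extends continuously, with values in $[-\infty,\infty)$, by $\log|F|$ on $\R$. By \ref{E:poi} it dominates $\log|F|$. So it satisfies the sub-mean inequality at real points, and is subharmonic. For $\lambda\in\Lambda_k$ we have $h(s)\ge\frac12\log(1+(s-\lambda)^{-2})-C$ on $\R$, and taking Poisson integrals gives \eqref{e:pole}. Thus $h$ is a barrier, and
\[
v_h(N_j+\ii)\ge\log|\hat\chi_j(\ii)|\to\log\int\chi(t)\ee^t\,dt\ge w-\eps.
\]

\emph{If $0<\sigma<\tau-a$, then $w\ge\sigma$.} There are $N_j$ with $\dist(N_j,\Lambda)\to\infty$ and, for each $k$, barriers $h_j$ with $v_{h_j}(N_j+\ii)\ge\sigma$. Fix a large $Y$. By \eqref{e:mono} we may apply \ref{E:ot} to $v_{h_j}(N_j+\cdot)$ with $z_0=\ii Y$ and $A=\sigma Y$. The resulting $F_j$ vanishes on $\Lambda_k-N_j$, by \eqref{e:pole} and the divergence of $\int|z|^{-2}dx\,dy$ at $0$. The mean value inequality on unit discs gives
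\[
|F_j(z)|\le C_1(1+|z-\ii Y|^2)\ee^{\tau|y|},
\]
with $C_1$ depending only on $\tau$. Pass to a subsequence, common to all $k$, along which $F_j\to F$ locally uniformly. Then $F(\ii Y)=\ee^{\sigma Y}$ and $|F(x)|\le2C_1|x+\ii Y|^2$ on $\R$. If $F$ has type $\sigma'$, then \ref{E:pl} gives $\ee^{\sigma Y}\le8C_1Y^2\ee^{\sigma'Y}$. Lemma \ref{l:div}, applied in each channel, yields $w\ge\sigma-Y^{-1}\log(8C_1Y^2)$. Let $Y\to\infty$.

The two statements together give $w=(\tau-a)_+$. \qed

\section{Proofs of Corollaries}\label{a:cor}

\begin{proof}[Proof of Corollary \ref{co:bm}]
Theorems \ref{th:pmp} and \ref{th:lq} show that (b) and (c) are equivalent. If (b) holds, then $\kappa_k\not\equiv0$ for every $\tau$. So the exponentials are incomplete on every interval, which is (a).

Assume (a), and let $0<\eps<\tau$. For each $k$ choose a nonzero $L^2$ function supported in $[-\eps/m,\eps/m]$ whose transform vanishes on $\Lambda_k$. Let $\phi$ be their convolution, and let $|\hat\phi|$ attain its maximum over $\R$ at $N$. Bernstein's inequality gives $|\hat\phi'|\le\eps|\hat\phi(N)|$, so $\dist(N,\Lambda)\ge1/\eps$. The convolution of $\phi$ with $\ee^{\ii Nt}\mathbf 1_{\{|t|\le\tau-\eps\}}$ is supported in $I$. Its norm is at most $|\hat\phi(N)|\sqrt{2(\tau-\eps)}$, and its transform at $N$ is $2(\tau-\eps)\hat\phi(N)$. Hence $\kappa_k(N)\ge2(\tau-\eps)$ for all $k$. Let $\eps\to0$.
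\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sphere}]
Since $w$ is nondecreasing in $\tau$, it suffices to prove that $w=\sqrt{\tau^2-\pi^2}$ for $\tau>\pi$. Write $c_n=n(n+1)$ and $\ell_n=2n+1$.

\smallskip\noindent\emph{The periodic model.}
Define $b\in(0,\frac12)$ by $\sin\pi b=\pi/\tau$, and put $Z=\{x\in\R\mid\dist(x,\Z)\ge b\}$. Let
\[
\rho(x)=\sqrt{\Bigl(\tau^2-\frac{\pi^2}{\sin^2\pi x}\Bigr)_+},\qquad h_0(x)=\mathbf 1_{\{|x|<b\}}\int_{|x|}^b\sqrt{\frac{\pi^2}{\sin^2\pi s}-\tau^2}\,ds,
\]
and $h_*=\sum_{n\in\Z}h_0(\cdot-n)$. In the upper half-plane $\sin^2\pi z\notin[0,1]$, so $S(z)=\sqrt{\tau^2-\pi^2/\sin^2\pi z}$ has a holomorphic branch with $\re S>0$. This branch has period $1$, tends to $\tau$ exponentially as $y\to\infty$, and equals $\ii/z+O(|z|)$ near $0$.

Let $V$ be the imaginary part of a primitive of $S$, so that $\partial_xV=\im S$ and $\partial_yV=\re S$. Then $V$ has period $1$ and is constant on $Z$; normalize this constant to $0$. The boundary values of $V$ are $-h_*$. The harmonic function $V-\tau y+Ph_*$ is bounded and vanishes on $\R\setminus\Z$, so $V=v_{h_*}$. Reading off the normal derivative and the poles, we get
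\begin{equation}\label{e:per}
\tau+|D|h_*=\pi\sum_{n\in\Z}\delta_n+\rho .
\end{equation}

Write $|D|h_0=\pi\delta_0-\varphi$. For $|x|>b$,
\begin{equation}\label{e:tail}
\varphi(x)=\frac1\pi\int\frac{h_0(s)\,ds}{(x-s)^2},
\end{equation}
which is positive, convex on each half-line, and $O(x^{-2})$ at infinity. By \eqref{e:per},
\begin{equation}\label{e:sum}
\sum_{n\in\Z}\varphi(x-n)=\tau-\rho(x).
\end{equation}
Solving \eqref{e:sum} for the term $n=0$ shows that $\varphi$ is continuous on $|x|<1-b$ and concave on $[-b,b]$. Hence $\varphi$ is continuous on $\R$, and $0\le\varphi\le C/(1+x^2)$.

\smallskip\noindent\emph{Upper bound.}
Let $0<\sigma<w$. By Theorem \ref{th:length} and symmetry, there are $N_j\to+\infty$ and barriers $h_j$ with $v_{h_j}(N_j+\ii)\ge\sigma$. Write $N_j=c_n+\ell_ns_j$ with $n=n_j$ and $|s_j|\le1$; we may assume $s_j\to s$. The functions $v_j(z)=\ell_n^{-1}v_{h_j}(c_n+\ell_nz)$ are subharmonic, harmonic off $\R$, and at most $\tau|y|$. By \eqref{e:mono}, $v_j(s_j+\ii y)\ge\sigma y$ for $y\ge1/\ell_n$. So a subsequence converges in $L^1_{\rm loc}$ \cite[Theorem 3.2.12]{Hor94}, and locally uniformly off $\R$, to a subharmonic $v\le\tau|y|$ with $v(s+\ii y)\ge\sigma y$ for $y>0$.

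For each integer $l$ the rescaled cluster $C_{n+l}$ shrinks to the point $l$ and carries Riesz mass at least $\ell_{n+l}/\ell_n\to1$. Thus $v$ has Riesz mass at least $1$ at every integer. By \eqref{e:per}, $v-v_{h_*}$ is subharmonic on $\C\setminus Z$. It is at most $Ph_*$, so its upper limits on $Z$ are nonpositive and it is bounded above away from $\Z$. Near $\Z$ it is bounded above by the maximum principle. The extended maximum principle \cite[Theorem 3.6.9]{Ran95} gives $v\le v_{h_*}$. Hence $\sigma y\le V(s+\ii y)$ for $y>0$. Letting $y\to0$ gives $s\in Z$ and $\sigma\le\rho(s)\le\sqrt{\tau^2-\pi^2}$.

\smallskip\noindent\emph{Lower bound.}
Removing finitely many frequencies does not change $w$. Indeed, it changes $\kappa_k(\xi)$ by the squared norm of the projection of $\ee^{\ii\xi t}$ on a fixed finite dimensional space, and this tends to $0$ as $|\xi|\to\infty$. So we keep only the clusters with $n\ge n_0$, where $n_0$ is so large that $|\lambda-c_n|\le n$ for $\lambda\in C_n$.

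Fix $\tau'\in(\pi,\tau)$, and construct $h_0,\varphi,\rho$ with $\tau'$ in place of $\tau$. Put
\[
h(x)=\sum_{n\ge n_0}\sum_{\lambda\in\pm C_n}h_0\Bigl(\frac{x-\lambda}{\ell_n}\Bigr),\qquad\Gamma(x)=\sum_{n\ge n_0}\frac1{\ell_n}\sum_{\lambda\in\pm C_n}\varphi\Bigl(\frac{x-\lambda}{\ell_n}\Bigr).
\]
Then $\int h(x)(1+x^2)^{-1}dx\le C\sum n^{-2}$, and $|D|h=\pi\sum\delta_\lambda-\Gamma$.

Let $x=c_n+\ell_ns$ with $|s|\le1$, and let $n\to\infty$. The cluster $C_{n+l}$ contributes $\varphi(s-l)+o(1)$ to $\Gamma(x)$. On it $|x-\lambda|/\ell_{n+l}\ge(|l|-2)/2$, so its contribution is at most $C/(1+l^2)$. The negative clusters contribute at most $C\sum_i\ell_i^2(x+i^2)^{-2}\to0$. By \eqref{e:sum},
\[
\Gamma(c_n+\ell_ns)\to\tau'-\rho(s)\quad\text{uniformly for }|s|\le1.
\]
As $\Gamma$ is even, $\Gamma\le\tau$ outside a compact set. Increasing $n_0$ lowers $\Gamma$ and makes it uniformly small on that set. So $h$ is a barrier if $n_0$ is large.

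Let $\xi_n=c_n+\ell_n/2$. Then $\dist(\xi_n,\Lambda)\to\infty$, and $h$ vanishes near $\xi_n$ for large $n$ because $b<\frac12$. By \eqref{e:tail},
\[
Ph(\xi_n+\ii)\le\Gamma(\xi_n)\to\tau'-\sqrt{\tau'^2-\pi^2}.
\]
Theorem \ref{th:length} gives $w\ge\sqrt{\tau'^2-\pi^2}$. Let $\tau'\uparrow\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:lin}]
Let $(x,u)$ be feasible with $u$ tame. The identity \eqref{e:dual} holds for every mixture. Apply it with $\nu=\delta_u$ and $a=x(-\tau)-x^*(-\tau)$, so that $y=x-x^*$. Then $E'(z)=0$, and $\int\ip{\partial_xg\,y}{d\mu}\le0$ by convexity and \ref{p:1}. By \ref{p:5} and Definition \ref{d:mult}(b), $\mathcal W(\delta_u)\le\int\ip{\psi}{u-u^*}\,dt\le0$. Hence $C'(z)\ge0$. By convexity of $c_1$, the difference of the two costs is at least $C'(z)$.
\end{proof}

\section{Proof of the LQ Theorem}\label{a:lq}

\begin{proof}[Proof of Theorem \ref{th:lq}]
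Suppose that \eqref{e:unc} fails for every $\eps$. Since $\|u\|_2^2\le2m\|u_1\|_2^2+2Q(u)$, there are $u^j\in X$ with $Q(u^j)<\delta_j\|u_1^j\|_2^2$ and $\delta_j\to0$. Put
\[
F_{jk}(z)=\ee^{\ii t_0z}\,\widehat{u_k^j}(z),\qquad q_j=\sum_k\bigl(|F_{jk}'|^2+|F_{jk}-F_{j1}|^2\bigr).
\]
By Plancherel's theorem,
\[
\int_\R\int_\R\frac{q_j(N+\xi)}{\pi(1+\xi^2)}\,d\xi\,dN=\int_\R q_j<\delta_j\int_\R|F_{j1}(N)|^2\,dN.
\]
So there is $N_j$ at which the inner integral is less than $\delta_j|F_{j1}(N_j)|^2$. Let $G_{jk}=F_{jk}(N_j+\cdot)/F_{j1}(N_j)$. By the Cauchy--Schwarz inequality,
\[
|G_{jk}(\xi)-G_{jk}(0)|\le\sqrt{\pi\delta_j}\,(1+|\xi|)^{3/2}\quad\text{for }\xi\in\R.
\]
Moreover $G_{j1}(0)=1$, and $G_{jk}-G_{j1}\to0$ in $L^2(0,1)$. Hence $G_{jk}\to1$ locally uniformly on $\R$, and $|G_{jk}(\xi)|\le C(1+\xi^2)$. As $G_{jk}$ vanishes on $\Lambda_k-N_j$, it follows that $\dist(N_j,\Lambda)\to\infty$.

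The functions $\ee^{-\ii t_0z}G_{jk}(z)$ have type at most $\tau$. By \ref{E:pl} and Vitali's theorem they converge locally uniformly on $\C$ to $\ee^{-\ii t_0z}$, which has type $|t_0|>0$. Lemma \ref{l:div} gives $\liminf_j\kappa_k(N_j)\ge2|t_0|$ for every $k$. This contradicts $|t_0|>w$, and \eqref{e:unc} is proved.

By \eqref{e:unc}, $u^*=0$ is the unique global solution of \eqref{e:lq}. Here there is no state constraint and $E=x(-\tau)$. So \ref{p:3} gives $p=0$, \ref{p:4} gives $\eta^E=0$, and then $\eta^C>0$. With $\mathbf 1=(1,\dots,1)$ and $|t-t_0|<\eps$,
\[
\tfrac12\bigl(H[t,\mathbf 1]+H[t,-\mathbf 1]\bigr)=\eta^Cm\bigl(\eps^2-(t-t_0)^2\bigr)>0=H[t,0],
\]
whatever the value of $\psi(t)$.
\end{proof}

\begin{thebibliography}{KPPCB18}

\bibitem[ABB13]{ABB13} A. Aleman, A. Baranov, and Yu. Belov, \emph{Subspaces of $C^\infty$ invariant under the differentiation}, arXiv:1309.6968.

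\bibitem[BM67]{BM67} A. Beurling and P. Malliavin, \emph{On the closure of characters and the zeros of entire functions}, Acta Math. 118 (1967).

\bibitem[Boa54]{Boa54} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem[Cel80]{Cel80} A. Cellina, \emph{On the differential inclusion $x'\in[-1,+1]$}, Atti Accad. Naz. Lincei Rend. 69 (1980).

\bibitem[Coh23]{Coh23} A. Cohen, \emph{Fractal uncertainty in higher dimensions}, arXiv:2305.05022.

\bibitem[dB68]{dB68} L. de Branges, \emph{Hilbert Spaces of Entire Functions}, Prentice-Hall, 1968.

\bibitem[H\"or94]{Hor94} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem[Koo83]{Koo83} P. Koosis, \emph{La plus petite majorante surharmonique et son rapport avec l'existence des fonctions enti\`eres de type exponentiel jouant le r\^ole de multiplicateurs}, Ann. Inst. Fourier 33 (1983).

\bibitem[KP20]{KP20} S. V. Kislyakov and P. S. Perstneva, \emph{Indicator functions with uniformly bounded Fourier sums and large gaps in the spectrum}, arXiv:2006.02561.

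\bibitem[KPCB19]{KPCB19} S. Kotpalliwar, P. Paruchuri, D. Chatterjee, and R. Banavar, \emph{Discrete time optimal control with frequency constraints for non-smooth systems}, arXiv:1901.06562.

\bibitem[KPPCB18]{KPPCB18} S. Kotpalliwar, P. Paruchuri, K. S. Phogat, D. Chatterjee, and R. Banavar, \emph{A frequency-constrained geometric Pontryagin maximum principle on matrix Lie groups}, arXiv:1803.03052.

\bibitem[LLZ18]{LLZ18} X. Liu, Q. L\"u, and X. Zhang, \emph{Finite codimensional controllability, and optimal control problems with endpoint state constraints}, arXiv:1810.01334.

\bibitem[Lub08]{Lub08} D. S. Lubinsky, \emph{Universality limits in the bulk for arbitrary measures on compact sets}, J. Anal. Math. 106 (2008).

\bibitem[LY95]{LY95} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.

\bibitem[NO17]{NO17} F. Nazarov and A. Olevskii, \emph{A function with support of finite measure and ``small'' spectrum}, arXiv:1701.09114.

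\bibitem[OT87]{OT87} T. Ohsawa and K. Takegoshi, \emph{On the extension of $L^2$ holomorphic functions}, Math. Z. 195 (1987).

\bibitem[PC17]{PC17} P. Paruchuri and D. Chatterjee, \emph{Discrete time Pontryagin maximum principle for optimal control problems under state-action-frequency constraints}, arXiv:1708.04419.

\bibitem[Ran95]{Ran95} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem[Roc71]{Roc71} R. T. Rockafellar, \emph{Integrals which are convex functionals, II}, Pacific J. Math. 39 (1971).

\bibitem[RPK13]{RPK13} D. M. Reich, J. P. Palao, and C. P. Koch, \emph{Optimal control under spectral constraints: enforcing multi-photon absorption pathways}, arXiv:1307.3568.

\bibitem[SS90]{SS90} N. C. Singer and W. P. Seering, \emph{Preshaping command inputs to reduce system vibration}, J. Dyn. Syst. Meas. Control 112 (1990).

\bibitem[Vin00]{Vin00} R. Vinter, \emph{Optimal Control}, Birkh\"auser, 2000.

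\bibitem[War72]{War72} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

\end{document}
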